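\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\uno}{\mathbf{1}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\T}{\mathrm{T}}

\numberwithin{equation}{section}

\begin{document}

\title[Localization of dominant eigenpairs: a short proof]
{Localization of dominant eigenpairs: a short proof
by means of a rank-two matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a nonzero real symmetric matrix whose Frobenius angle with a
rank-one matrix $xx^\T$ has cosine $c>0$. A theorem of Fasino and Tudisco
localizes the largest eigenvalue of $A$ and, when $c^2\geq\frac12$, a
corresponding eigenvector. We give a short proof of that theorem. The
eigenvalue estimates follow from Rayleigh's inequality, with a better
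constant, and the eigenvector estimate follows by expanding one squared
norm. The same expansion gives the cases of equality. It also singles out
the only configuration, which occurs at $c^2=\frac12$, where the estimate
holds for some leading eigenvectors but not for all of them.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Dominant eigenpair, Frobenius angle,
Rayleigh quotient. \textit{2020 MSC:} 15A18, 15A42.

\section{Introduction}

Our subject is the main result of Fasino and Tudisco in
\cite[Thm.\ 2.1]{FT16}, which reads as follows. Here $\lambda_1$ is the
largest eigenvalue of $A$, and angles between matrices refer to the
Frobenius inner product.

\begin{theorem}   \label{thm:FT}
Let $A\neq O$ be real and symmetric, let $x\neq0$, and suppose that
$c=\cos(A,xx^\T)>0$. Put $\mu=c\|A\|_\fro$ and $s=\sqrt{1-c^2}$. Then:
\begin{enumerate}
\item $\lambda_1\geq\mu$, and $\lambda_1$ is simple and dominant
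whenever $c^2>\frac12$;
\item $|\lambda_1-\mu|/|\lambda_1|\leq s$;
\item if $c^2\geq\frac12$ then $\lambda_1$ has an eigenvector $v$ with
$\cos(v,x)^2\geq\xi$, where $\xi\in[\frac12,1]$ is defined by
$\xi^2+(1-\xi)^2=c^2$.
\end{enumerate}
\end{theorem}

In \cite{FT16} the third claim is worded for an arbitrary eigenvector of
$\lambda_1$. The two wordings are equivalent when $c^2>\frac12$. When
$c^2=\frac12$ the stronger one fails in exactly one configuration, and we
shall prove it in all the others.

The theorem assumes nothing about the signs of the entries of $A$ or about
its spectral gap. It extends a Perron--Frobenius theorem of Tarazaga, Raydan
and Hurman \cite{TRH} for matrices that may have negative entries. The proof
in \cite{FT16}, the only earlier one known to us, has two stages. The
eigenvalue claims come from the Hoffman--Wielandt theorem \cite{HW}, applied
to $A$ and its projection onto the span of $xx^\T$. For the eigenvector
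claim, $x$ is expanded in an eigenbasis, the second eigenvalue is bounded in
terms of the first, and a contradiction is reached by maximizing an
auxiliary function. The same authors later treated several eigenvalues at
once \cite[\S4]{FT18}. That work again relies on the Hoffman--Wielandt
theorem, and its eigenspace estimate does not recover the constant $\xi$.

The aim of this note is to show that these steps can be dispensed with. If
$\|A\|_\fro=1$, the first two claims are read off from $c\leq\lambda_1\leq1$.
The third is read off from an exact formula for $\|cA-B\|_\fro^2$, where $B$
is an explicit matrix of rank two.

The rest of this introduction fixes the notation.
Section~\ref{sec:localization} contains the proof, followed by a discussion
of its origins and of the extremal examples. In Section~\ref{sec:signature}
we recall how the sign results of \cite{FT16,TRH} follow.

\subsection{Frobenius angles and Rayleigh quotients}

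For real $n\times n$ matrices we write
$\langle A,B\rangle=\mathrm{tr}(AB^\T)$ and
$\|A\|_\fro^2=\langle A,A\rangle$. The cosine of two nonzero matrices, or of
two nonzero vectors, is their inner product divided by the product of their
norms. By definition,
\begin{equation}   \label{eq:rk1}
   \langle A,uu^\T\rangle=u^\T Au , \qquad
   \langle uu^\T,vv^\T\rangle=(u^\T v)^2 .
\end{equation}
The eigenvalues of a symmetric matrix $A$ are denoted by
$\lambda_1\geq\dots\geq\lambda_n$, and $\lambda_1$ is called dominant if
$\lambda_1>|\lambda_i|$ for all $i\geq2$. The only facts about them that we
need are
\begin{equation}   \label{eq:basic}
   u^\T Au\leq\lambda_1 \quad\text{if } \|u\|_2=1 , \qquad\qquad
   \sum_{i=1}^n\lambda_i^2=\|A\|_\fro^2 .
\end{equation}

\section{Localization of the leading eigenpair}   \label{sec:localization}

We prove Theorem \ref{thm:FT} in a slightly stronger form. Call the pair
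$(A,x)$ \emph{exceptional} if $A$ is a positive multiple of the orthogonal
projector onto a two-dimensional subspace containing $x$. Such a pair has
$c^2=\frac12$, and $x$ itself is an eigenvector of $\lambda_1$, so the third
claim of Theorem \ref{thm:FT} holds for it with $v=x$.

\begin{theorem}   \label{thm:main}
With the hypotheses and notation of Theorem \ref{thm:FT}:
\begin{enumerate}
\item $\lambda_1\geq\mu$, and $\lambda_1$ is simple and dominant
whenever $c^2>\frac12$;
\item $|\lambda_1-\mu|/|\lambda_1|\leq 1-c\leq s$;
\item if $c^2\geq\frac12$ and $(A,x)$ is not exceptional, then every
eigenvector $v$ of $\lambda_1$ satisfies $\cos(v,x)^2\geq\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale so that $\|A\|_\fro=\|x\|_2=1$. By \eqref{eq:rk1} and
\eqref{eq:basic},
$$
   0<\mu=c=x^\T Ax\leq\lambda_1\leq1 .
$$
Hence $0\leq1-\mu/\lambda_1\leq1-c\leq s^2\leq s$. If $c^2>\frac12$ then
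$\sum_{i\geq2}\lambda_i^2=1-\lambda_1^2<\lambda_1^2$. This proves the first
two claims.

For the third, take $v$ of unit length with $v^\T x\geq0$, and let
$t=\cos(v,x)^2$. We may assume $t<1$. Write $x=\sqrt t\,v+\sqrt{1-t}\,w$,
where $w$ is a unit vector orthogonal to $v$, and put
$$
   \nu=w^\T Aw\leq\lambda_1 , \qquad B=\xi\,vv^\T+(1-\xi)\,ww^\T .
$$
From $Av=\lambda_1v$, formulas \eqref{eq:rk1} and the definition of $\xi$,
$$
   c=t\lambda_1+(1-t)\nu , \qquad
   \langle A,B\rangle=\xi\lambda_1+(1-\xi)\nu , \qquad
   \|B\|_\fro=c .
$$
Therefore
\begin{equation}   \label{eq:square}
   \|cA-B\|_\fro^2=2c\,\big(c-\langle A,B\rangle\big)
   =2c\,(\lambda_1-\nu)(t-\xi) .
\end{equation}
If $\nu<\lambda_1$, this gives $t\geq\xi$. If $\nu=\lambda_1$, it gives
$cA=B$. Then $\xi=c\lambda_1=c\nu=1-\xi$, so $A$ is a positive multiple of
$vv^\T+ww^\T$ and the pair is exceptional.
\end{proof}

\begin{remark}
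Two ingredients of this proof are borrowed. Splitting $x$ into an
eigenvector and an orthogonal remainder is a standard way of analyzing a
Rayleigh quotient, see e.g.\ \cite{Parlett}, and it underlies Eckart's
overlap bound \cite{Eckart}. The idea of comparing the weights $(t,1-t)$ with
$(\xi,1-\xi)$ is present in \cite{FT16}. What we add is to assemble the
latter weights into the matrix $B$. The chain of estimates and the
maximization in \cite{FT16} are then replaced by the identity
\eqref{eq:square}, which uses neither the first two claims nor any bound on
$\lambda_2$.
\end{remark}

The next examples show that the second and third claims are best possible.
In them, $v$ and $w$ are orthonormal vectors. First, for $0<c\leq1$ take
$A=vv^\T$ and $x=\sqrt c\,v+\sqrt{1-c}\,w$. Then $\lambda_1=1$ and $\mu=c$,
so the bound $1-c$ is attained.

Next, for $\frac12\leq\xi<1$ take
\begin{equation}   \label{eq:extremal}
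   A=\xi\,vv^\T+(1-\xi)\,ww^\T , \qquad
   x=\sqrt\xi\,v+\sqrt{1-\xi}\,w .
\end{equation}
Here $x^\T Ax=\|A\|_\fro^2=\xi^2+(1-\xi)^2$, and this common value is $c^2$.
The vector $v$ is an eigenvector of $\lambda_1$, and $\cos(v,x)^2=\xi$.
Conversely, if $t=\xi<1$ in the proof above, then \eqref{eq:square} forces
$cA=B$. Thus, up to scaling, \eqref{eq:extremal} lists all cases of equality
with $\frac12\leq c^2<1$. For comparison, the estimate of
\cite[Thm.\ 4.3]{FT18} for a single unit vector $x$ reads
$1-t\leq(\|A\|_\fro^2-\|Ax\|_2^2)/\lambda_1^2$. On \eqref{eq:extremal} its
right-hand side is $(1-\xi)/\xi$, which exceeds the sharp value $1-\xi$.

Finally, no exceptional pair can be admitted in the third claim. Indeed, the
eigenspace of $\lambda_1$ is then a plane, so it contains an eigenvector
orthogonal to $x$, whereas $\xi=\frac12$. The smallest instance is $A=I_2$
and $x=(1,0)^\T$, with the eigenvector $(0,1)^\T$. In the argument of
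\cite{FT16}, the strict inequality that produces the contradiction becomes an
equality for these pairs.

\section{The signs of the leading eigenvector}   \label{sec:signature}

Let $\uno=(1,\dots,1)^\T$. For completeness we deduce
\cite[Thm.\ 3.1]{FT16}, following the route taken there. The case $k=1$ is
the theorem of \cite{TRH} mentioned in the introduction.

\begin{corollary}
Let $k$ be an integer with $1\leq k<n/2$. Suppose that the nonzero real
symmetric $n\times n$ matrix $A$ satisfies
$$
   \uno^\T A\uno\geq\sqrt{(n-k)^2+k^2}\,\|A\|_\fro .
$$
Then $\lambda_1$ is simple and dominant, and it has an eigenvector with at
least $n-k$ positive entries and at most $k-1$ negative ones.
\end{corollary}

\begin{proof}
For $x=\uno$ we have $c>0$ and $c^2\geq(1-k/n)^2+(k/n)^2>\frac12$, whence
$\xi\geq1-k/n$. By Theorem \ref{thm:main}, $\lambda_1$ is simple and dominant
and has a unit eigenvector $v$ with $\uno^\T v\geq\sqrt{n-k}$. If $v$ has $p$
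positive entries, the Cauchy--Schwarz inequality yields
$$
   \sqrt{n-k}\leq\uno^\T v\leq\sum_{i:\,v_i>0}v_i\leq\sqrt p .
$$
So $p\geq n-k$. If $v$ has a negative entry then the middle inequality is
strict, and $p\geq n-k+1$. In either case at most $k-1$ entries are negative.
\end{proof}

\end{document}
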